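# Split Hamiltonian Monte Carlo beyond Gaussian targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Preconditioned split Hamiltonian Monte Carlo may be run with a rotate-kick-rotate (RKR) or a kick-rotate-kick (KRK) integrator. Casas, Sanz-Serna and Shaw proved that RKR has the smaller expected energy error when the target is a Gaussian with the same centre as the Gaussian reference. We extend the comparison to non-Gaussian targets in any dimension. Suppose that the Hessian of the potential lies between $\Lambda^{-1}$ and $\Lambda$ times the reference precision, and that the integration time is exponential with arbitrary mean. Then, to leading order in the stepsize, the RKR error is at most $(3\Lambda/2-1)^2$ times the KRK error. The constant is optimal, so the superiority of RKR is guaranteed precisely up to $\Lambda=4/3$. We also treat fixed integration times and, for Gaussian and nearly Gaussian targets, large stepsizes.

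## 1 Introduction

This paper compares two integrators for split Hamiltonian Monte Carlo (HMC) on targets that need not be Gaussian.

To sample from a density $\propto\exp(-U(\theta))$, $\theta\in\mathbb R^d$, split HMC [2] writes $U=U_0+U_1$ with $U_0=\frac12(\theta-\theta^*)^\top\mathcal J(\theta-\theta^*)$. If $\mathcal J$ is also the mass matrix, the quadratic part generates rotations and $U_1$ generates kicks. Strang's formula combines them in two ways of essentially equal cost, RKR and KRK. Casas, Sanz-Serna and Shaw found RKR superior in their experiments. They also proved [1, Theorem 2] that, if $U_1$ is a nonzero quadratic form in $\theta-\theta^*$, then RKR has the smaller expected energy error throughout the stability interval.

Later work has shown that Strang's formula is optimally stable [3] and has used these integrators in applications [4]. Rigorous rankings of integrators rest on Gaussian models [1, 5, 6]. For other targets, one may estimate numerically the variance of the modified Hamiltonian [7]. We know of no theorem that ranks RKR and KRK on a class of non-Gaussian targets.

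We prove the following results.

1. Section 3 extends the theorem of [1] to Gaussians with arbitrary mean. If the curvature of the target is at least $4/3$ times that of the reference, KRK may be the better method at any stable stepsize.
2. Section 4 contains the main results, on the leading coefficient of the expected energy error for general targets. With exponential integration times, RKR is better whenever $\frac34\mathcal J\preceq\nabla^2U\preceq\frac43\mathcal J$. For long integration times the upper bound alone suffices, so that multimodal targets are covered. We bound the ratio of the errors by optimal, dimension-free constants. They remain optimal if $\theta^*$ has to be the mode and $\mathcal J$ the Hessian there.
3. Section 4.4 gives a dimension-free comparison for fixed integration times. Its constants are explicit but are not claimed to be optimal.
4. Section 5 compares rejection rates at large stepsizes for nearly Gaussian targets. It also shows that Hessian bounds alone cannot rank the methods at a prescribed stepsize, so the small-stepsize limit in Section 4.4 cannot be dropped.

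Appendix A applies the last result to posteriors with many data. Appendix B proves two auxiliary lemmas.

## 2 Preliminaries

### 2.1 The integrators

After an affine change of variables, $\theta^*=0$, $\mathcal J=I$ and
$$H=H_0+U_1,\qquad H_0=\tfrac12|p|^2+\tfrac12|\theta|^2,\qquad U=\tfrac12|\theta|^2+U_1 .$$
Bounds on $\nabla^2U$ by multiples of $\mathcal J$ become bounds by the same multiples of $I$. The partial flows are
$$\varphi^{[H_0]}_t(\theta,p)=(\theta\cos t+p\sin t,\ p\cos t-\theta\sin t),\qquad \varphi_t^{[U_1]}(\theta,p)=(\theta,\ p-t\nabla U_1(\theta)),$$
and one step of length $\epsilon$ is given by
$$\psi^{RKR}_\epsilon=\varphi^{[H_0]}_{\epsilon/2}\circ\varphi^{[U_1]}_{\epsilon}\circ\varphi^{[H_0]}_{\epsilon/2},\qquad \psi^{KRK}_\epsilon=\varphi^{[U_1]}_{\epsilon/2}\circ\varphi^{[H_0]}_{\epsilon}\circ\varphi^{[U_1]}_{\epsilon/2}.$$

The energy error after $L$ steps is $\Delta=H\circ\psi_\epsilon^L-H$. Expectations $\mathbb E$, inner products and $L^2$ norms $\|\cdot\|$ refer to the stationary density $\propto e^{-H}$. The map $\psi_\epsilon^L$ followed by a momentum flip is a volume-preserving involution that changes the sign of $\Delta$. Using it as a change of variables on $\{\Delta<0\}$ gives, as in [8],
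$$\mathbb E\Delta=\mathbb E\big[\Delta_+(1-e^{-\Delta_+})\big],\qquad \Delta_+=\max(\Delta,0).\tag{1}$$
The rejection rate is $\mathbb E[1-e^{-\Delta_+}]$.

The function
$$\beta(x)=\frac{x(1-\cos x)}{\sin x-x\cos x}$$
will appear repeatedly. The next lemma is proved in Appendix B.

**Lemma 1.** *The function $\beta$ is even and convex on $[-\pi,\pi]$. It increases strictly from $\beta(0)=3/2$ to $\beta(\pi)=2$.*

### 2.2 The leading coefficient of the expected energy error

We call a target *admissible* if $U$ is smooth, each derivative of order at least two is bounded, $U\ge c|\theta|^2-C$ for some $c>0$, and $U_1$ is not constant. Let $\varphi_t$ be the exact flow of $H$ and $\mathcal L=p\cdot\nabla_\theta-\nabla U\cdot\nabla_p$ its generator. Put $g=\nabla U_1$, $K=\nabla^2U_1$ and
$$Y=\mathcal LU_1=p\cdot g,\qquad X=\mathcal LY=p^\top Kp-\nabla U\cdot g,\qquad G=|g|^2,$$
$$F^{RKR}=G-X,\qquad F^{KRK}=G+2X.$$
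For either integrator define
$$\mu(T)=\frac1{1152}\|F\circ\varphi_T-F\|^2,\qquad \mu_\tau=\frac1\tau\int_0^\infty\mu(T)e^{-T/\tau}\,dT .$$

**Lemma 2.** *Let the target be admissible and $L=\lceil T/\epsilon\rceil$. For fixed $T>0$, $\epsilon^{-4}\mathbb E\Delta\to\mu(T)$ as $\epsilon\to0$. If instead $T$ is exponential with mean $\tau$ and independent of the state, then $\epsilon^{-4}\mathbb E\Delta\to\mu_\tau$.*

The first assertion is of a standard type [8], and exponential durations are those of randomized HMC [9]. A proof is given in Appendix B. By the lemma, a strict inequality between the coefficients orders the expected energy errors for all sufficiently small $\epsilon$.

The flow acts unitarily on $L^2$, so $\mathcal L$ is skew-adjoint. Let $\nu_f$ be the spectral measure of $f$ for $-i\mathcal L$. Then $\|f\circ\varphi_T-f\|^2=\int(2-2\cos\omega T)\,d\nu_f(\omega)$, and averaging over $T$ gives
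$$\mu_\tau=\frac{\|F\|_\sigma^2}{576},\qquad \sigma=\tau^{-2},\qquad \|f\|_\sigma^2:=\int_{\omega\ne0}\frac{\omega^2}{\omega^2+\sigma}\,d\nu_f(\omega).\tag{2}$$
The seminorm $\|\cdot\|_\sigma$ vanishes on constants and is bounded by $\|\cdot\|$. With $\sigma=0$, (2) defines $\mu_\infty=\lim_{\tau\to\infty}\mu_\tau$. For the model problem of [1], $2\mu_\infty$ is the coefficient of $\epsilon^4$ in the function $\rho$ compared there. We shall study
$$\mathcal R_\tau=\big(\mu_\tau^{RKR}/\mu_\tau^{KRK}\big)^{1/2},\qquad \mathcal R(T)=\big(\mu^{RKR}(T)/\mu^{KRK}(T)\big)^{1/2}.$$

### 2.3 Some identities and inequalities

For a vector field $v(\theta)$ write $\nabla^*v=\nabla U\cdot v-\operatorname{div}v$. Integration by parts gives $\mathbb E[v\cdot\nabla f]=\mathbb E[f\,\nabla^*v]$ and Bochner's identity
$$\|\nabla^*v\|^2=\mathbb E\big[\operatorname{tr}((Dv)^2)+v^\top\nabla^2U\,v\big].\tag{3}$$

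Set $m_1=\mathbb E|g|^2=\|Y\|^2>0$ and $m_2=3\,\mathbb E|K|_F^2$, where $|\cdot|_F$ is the Frobenius norm. The two terms in $X=(p^\top Kp-\operatorname{tr}K)-\nabla^*g$ are orthogonal, and the first has squared norm $2\mathbb E|K|_F^2$. Also $\mathcal LG=2p^\top Kg$ and $\langle X,G\rangle=-\langle Y,\mathcal LG\rangle$. Hence
$$\|X\|^2=m_2+\mathbb E[g^\top\nabla^2U\,g],\qquad \langle X,G\rangle=-2\,\mathbb E[g^\top Kg],\qquad \langle X,F^{KRK}\rangle=2(m_1+m_2).\tag{4}$$

If $\nabla^2U$ is uniformly positive definite, the Brascamp–Lieb inequality [10] states that $\operatorname{Var}f\le\mathbb E[\nabla f^\top(\nabla^2U)^{-1}\nabla f]$. Part (b) below is a resolvent version of it, proved by the $L^2$ method of [11].

**Lemma 3.** *Let $\sigma\ge0$.*

*(a) For $f\in L^2$, $\ \langle f,X\rangle^2\le\|f\|_\sigma^2\,(\|X\|^2+\sigma m_1)$. In particular $\mu^{KRK}_\tau>0$.*

*(b) If $\nabla^2U$ is uniformly positive definite, then $\|G\|_\sigma^2\le4\,\mathbb E[g^\top K(\sigma I+\nabla^2U)^{-1}Kg]$.*

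*Proof.* For (a), apply the Cauchy–Schwarz inequality to $\langle f,\mathcal LY\rangle$ in the spectral representation, using $\int(\omega^2+\sigma)\,d\nu_Y=\|X\|^2+\sigma m_1$. Positivity follows from (4).

For (b) we may assume $\sigma>0$, by monotone convergence. The scalar inequality $\frac{\omega^2}{\omega^2+\sigma}|y+z|^2\le|y|^2+\frac{\omega^2}{\sigma}|z|^2$ shows that
$$\|G\|_\sigma^2\le\|G-f\|^2+\sigma^{-1}\|\mathcal Lf\|^2$$
for every $f$ in the domain of $\mathcal L$.

The nonnegative operator $\mathcal A=\nabla^*\nabla$ on functions of $\theta$ is essentially self-adjoint on $C_c^\infty$ [12, §3.2]. Let $\phi=(\sigma+\mathcal A)^{-1}G$. Approximation by test functions shows that $\mathcal L\phi=p\cdot\nabla\phi$ and, by (3), that $\|\mathcal A\phi\|^2\ge\mathbb E[\nabla\phi^\top\nabla^2U\,\nabla\phi]$. The choice $f=\sigma\phi$ gives
$$\|G\|_\sigma^2\le Q:=\|\mathcal A\phi\|^2+\sigma\,\mathbb E|\nabla\phi|^2=\langle\mathcal A\phi,G\rangle=\mathbb E[\nabla\phi\cdot\nabla G].$$
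Since $Q\ge\mathbb E[\nabla\phi^\top(\sigma I+\nabla^2U)\nabla\phi]$, Cauchy–Schwarz yields $Q^2\le Q\,\mathbb E[\nabla G^\top(\sigma I+\nabla^2U)^{-1}\nabla G]$. Finally, $\nabla G=2Kg$. ∎

## 3 Shortcomings of the centred Gaussian model

Consider
$$U_1=\tfrac12\kappa\theta^2+b\theta,\qquad \theta\in\mathbb R,\quad\lambda:=1+\kappa>0,\quad(\kappa,b)\ne(0,0).$$
The model of [1] has $b=0$. Every multivariate Gaussian decouples into such problems after an orthogonal change of variables, and the energy errors add.

Let $0<\epsilon<\pi$, $x=\epsilon/2$, $\alpha=1+\kappa x\cot x>0$ and $\gamma=1-\kappa x\tan x$. Both integrators are affine maps. Multiplying out the substeps gives their linear parts
$$M^{KRK}=\begin{pmatrix}A&\sin\epsilon\\-\alpha\gamma\sin\epsilon&A\end{pmatrix},\qquad M^{RKR}=\begin{pmatrix}A&\gamma\sin\epsilon\\-\alpha\sin\epsilon&A\end{pmatrix},$$
where $A=\cos\epsilon-\kappa x\sin\epsilon$ and $1-A^2=\alpha\gamma\sin^2\epsilon$. Stability means $\gamma>0$. We then write $A=\cos\eta$ with $0<\eta<\pi$.

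**Theorem 1.** *Assume $\gamma>0$.*

*(a) If $b=0$ or $\beta(x)\lambda\le1+\gamma$, then $\mathbb E\Delta^{RKR}\le\mathbb E\Delta^{KRK}$ for every $L$, strictly if $\sin L\eta\ne0$.*

*(b) If $\beta(x)\lambda>1+\gamma$ and $\eta/\pi$ is irrational, then $\mathbb E\Delta^{RKR}>\mathbb E\Delta^{KRK}$ for some $L$ and $b$.*

*(c) If $\lambda\ge4/3$ and $\cos L\eta\neq1$, then $\mathbb E\Delta^{RKR}>\mathbb E\Delta^{KRK}$ for all large $|b|$.*

*Proof.* We have
$$M^L=\begin{pmatrix}\cos L\eta&\chi\sin L\eta\\-\chi^{-1}\sin L\eta&\cos L\eta\end{pmatrix},$$
with $\chi^{-2}=\alpha\gamma$ for KRK and $\chi^{-2}=\alpha/\gamma$ for RKR. KRK fixes the point $(\bar\theta,0)$, where $\bar\theta=-bx\cot x/\alpha$, and RKR fixes $(\bar\theta/\cos x,0)$. The displacements of these points from the mean $-b/\lambda$ are
$$e^{KRK}=\frac{b(1-x\cot x)}{\lambda\alpha},\qquad e^{RKR}=(1-\beta(x)\lambda)\,e^{KRK}.$$
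In coordinates centred at the mean, $z_L=M^Lz_0+(I-M^L)(e,0)^\top$. The cross term in the energy has zero expectation, so
$$\mathbb E\Delta=\rho\sin^2L\eta+\frac{e^2}2\Big[\lambda(1-\cos L\eta)^2+\chi^{-2}\sin^2L\eta\Big],\qquad\rho=\frac12\Big(\lambda\chi^2+\frac1{\lambda\chi^2}\Big)-1.\tag{5}$$
Both $\lambda-\alpha$ and $1-\gamma$ have the sign of $\kappa$. Therefore
$$\rho^{KRK}-\rho^{RKR}=\frac{(\lambda^2-\alpha^2)(1-\gamma^2)}{2\lambda\alpha\gamma}>0\qquad(\kappa\ne0),$$
which is the theorem of [1] and settles the case $b=0$.

On passing from KRK to RKR, the two remaining terms of (5) are multiplied by $(1-\beta\lambda)^2$ and $(1-\beta\lambda)^2/\gamma^2$ respectively. If $\kappa\le0$, then $\beta\lambda<2\le1+\gamma$ and both factors are less than one. If $\kappa>0$, then $\gamma<1<\beta\lambda$, and both factors are at most one exactly when $\beta\lambda\le1+\gamma$. This proves (a).

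In (b) the second factor exceeds one. Choose $L\eta$ so near $2\pi\mathbb Z$ that the term with $\sin^2L\eta$ dominates the bracket, and then take $|b|$ large. In (c) both factors exceed one, because $\beta>3/2$. ∎

As $\epsilon\to0$, the condition $\beta\lambda\le1+\gamma$ tends to $\lambda\le4/3$. The next section shows that the same threshold governs non-Gaussian targets.

## 4 KRK versus RKR for general targets

All targets in this section are admissible, and $d$ is arbitrary.

### 4.1 Random durations

**Theorem 2.** *Let $\Lambda>1$ and $\Lambda^{-1}I\preceq\nabla^2U\preceq\Lambda I$. For every mean duration $0<\tau\le\infty$,*
$$\Big|\mathcal R_\tau-\frac12\Big|<\frac32(\Lambda-1).$$
*In particular $\mu_\tau^{RKR}<(3\Lambda/2-1)^2\mu_\tau^{KRK}$, and RKR has the smaller error if $\Lambda\le4/3$.*

*Proof.* By (4), $\|X\|^2+\sigma m_1\le(\sigma+\Lambda)(m_1+m_2)$. Lemma 3(a) and the last identity in (4) then give
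$$\|F^{KRK}\|_\sigma^2\ge\frac{4(m_1+m_2)}{\sigma+\Lambda}.$$

The function $\ell\mapsto(\ell-1)^2/(\sigma+\ell)$ is convex. Its value at $\Lambda^{-1}$ is $(\Lambda-1)^2/(\Lambda^2\sigma+\Lambda)$, which does not exceed its value at $\Lambda$. Applying this to the eigenvalues of $\nabla^2U=I+K$ in Lemma 3(b), we obtain
$$\|G\|_\sigma^2\le\frac{4(\Lambda-1)^2m_1}{\sigma+\Lambda}.$$

Thus $\|G\|_\sigma<(\Lambda-1)\|F^{KRK}\|_\sigma$ when $m_2>0$. The same holds when $m_2=0$, since $G$ is then constant. The theorem follows from (2), the triangle inequality and
$$F^{RKR}+\tfrac12F^{KRK}=\tfrac32G.\qquad∎\tag{6}$$

### 4.2 Long integration legs

For $\tau=\infty$ the lower bound on the Hessian may be weakened or removed.

**Theorem 3.** *Let $r\ge1/2$ and $\nabla^2U\preceq\frac23(1+r)I$. If $r<1$, assume also that $\nabla^2U\succeq\frac23(1-r)I$. Then $\mathcal R_\infty\le r$, strictly if $r>1/2$.*

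Thus $\nabla^2U\preceq\frac43I$ alone implies that RKR is better, with no convexity assumption. If $\frac13I\preceq\nabla^2U\preceq I$, it is better by a factor of at least four.

*Proof.* Since $X=\mathcal LY$, the measure $\nu_X$ has no atom at zero. Hence
$$Q:=r^2\|F^{KRK}\|_0^2-\|F^{RKR}\|_0^2=(4r^2-1)\|X\|^2+(4r^2+2)\langle X,G\rangle+(r^2-1)\|G\|_0^2.\tag{7}$$

If $r<1$, insert (4) and Lemma 3(b) to get
$$Q\ge(4r^2-1)m_2+\mathbb E\Big[g^\top\big(4r^2I-(3\nabla^2U-2I)^2\big)(\nabla^2U)^{-1}g\Big].$$
This is nonnegative, because the eigenvalues of $3\nabla^2U-2I$ lie in $[-2r,2r]$.

If $r\ge1$, put $t=(2r-1)/(r+1)$. From $\|G+tX\|_0^2\ge0$ we have $\|G\|_0^2\ge-2t\langle X,G\rangle-t^2\|X\|^2$. Then (7) and (4) give
$$Q\ge6r\big(t\|X\|^2+\langle X,G\rangle\big)=\frac{6r}{r+1}\Big((2r-1)m_2+\mathbb E\big[g^\top(2(1+r)I-3\nabla^2U)g\big]\Big)\ge0.$$

For $r>1/2$, both lower bounds are positive if $m_2>0$. If $m_2=0$, then $\nabla^2U=I$, and they are positive because $m_1>0$. ∎

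With $r=1$, (7) and (4) give an exact formula for every admissible target:
$$192\,\big(\mu_\infty^{KRK}-\mu_\infty^{RKR}\big)=3\,\mathbb E|K|_F^2+\mathbb E\big[g^\top(4I-3\nabla^2U)g\big].\tag{8}$$
When the reference is centred at the mean, it is enough to bound the *variation* of the Hessian. The next statement includes all the centred Gaussians of [1].

**Corollary.** *Suppose that $\mathbb E\theta=0$ and $S\preceq\nabla^2U\prec S+\frac43I$ for a constant positive definite matrix $S$. Then $\mathcal R_\infty<1$.*

*Proof.* We have $\mathbb Eg=\mathbb E\nabla U-\mathbb E\theta=0$. The Brascamp–Lieb inequality for the components of $S^{1/2}g$ gives
$$\mathbb E[g^\top Sg]\le\mathbb E\operatorname{tr}\big(SK(\nabla^2U)^{-1}K\big)\le\mathbb E|K|_F^2,$$
where we used $S\preceq\nabla^2U$ and the fact that $K$ commutes with $\nabla^2U$. Since $4I-3\nabla^2U\succ-3S$, the right-hand side of (8) is positive. ∎

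### 4.3 Optimality of the constants

The counterexample of Section 3 has a badly placed reference. In high dimension the same behaviour occurs with the choice made in [1], where $\theta^*$ is the mode and $\mathcal J=\nabla^2U(\theta^*)$.

**Theorem 4.** *Let $\lambda>0$, $0<\tau\le\infty$ and $0<\zeta<\min(1,\lambda)$. There is an admissible target such that:*

- *$U_1$ vanishes near the origin, which is the unique mode;*
- *all eigenvalues of $\nabla^2U$ lie within $\zeta$ of the interval with endpoints $1$ and $\lambda$;*
- *$\mathcal R_\tau$ lies within $\zeta$ of $|3\lambda/2-1|$.*

Taking $\lambda$ slightly below $\Lambda$ shows that the factor $(3\Lambda/2-1)^2$ in Theorem 2 cannot be reduced for any $\tau$. Likewise, for $r>1/2$, neither Hessian bound in Theorem 3 can be relaxed.

*Proof.* Put $\kappa=\lambda-1$. For any target and any constant $\bar g$, let $Z=G+(2\kappa/\lambda)X-\bar g^2$. Up to constants,
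$$F^{RKR}=Z-\frac{3\lambda-2}\lambda X,\qquad F^{KRK}=Z+\frac2\lambda X .$$
By Lemma 3(a) with $f=X$,
$$\frac{\|Z\|_\sigma}{\|X\|_\sigma}\le\frac{\|Z\|\,(\|X\|^2+\sigma m_1)^{1/2}}{\|X\|^2}.\tag{9}$$
The last assertion therefore holds as soon as the right-hand side of (9) is below a threshold that depends only on $\lambda$ and $\zeta$.

First take the Gaussian target $U_1=q(\theta_1):=\frac12\kappa\theta_1^2+b\theta_1$, with $\bar g=b/\lambda$. In terms of $y=\theta_1+b/\lambda\sim\mathcal N(0,1/\lambda)$,
$$X=\kappa p_1^2-\lambda y(\bar g+\kappa y),\qquad G=(\bar g+\kappa y)^2,\qquad Z=\kappa^2(2p_1^2/\lambda-y^2).$$
As $b\to\infty$, $\|Z\|$ is constant, $\|X\|^2\sim\lambda\bar g^2$ and $m_1\sim\bar g^2$. Fix $b$ so that the right-hand side of (9), which does not depend on $d$, is below the threshold.

Now take
$$U_1=h\Big(\frac{\log|\theta|}{\log R}\Big)\,q(\theta_1),$$
where $h$ is smooth, takes values in $[0,1]$, vanishes on $(-\infty,1]$ and equals one on $[2,\infty)$. The gradient and the Hessian of the cutoff factor are $O(|\theta|^{-1}/\log R)$ and $O(|\theta|^{-2}/\log R)$. Hence, in operator norm and uniformly in $d$ and $\theta$,
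$$K=h\,\kappa\,e_1e_1^\top+O(1/\log R),$$
with $e_1$ the first coordinate vector. Fixing $R$ large gives the first two assertions.

Finally let $d\to\infty$. The new potential differs from the Gaussian one by a bounded amount, and only in the ball $|\theta|\le R^2$. Under either target, the probability of this ball decays faster than any power of $d$. On the ball, $|X|+|Y|+G\le C(1+|p|^2)$ with $C$ independent of $d$. Thus $\|Z\|$, $\|X\|$ and $m_1$ converge to their Gaussian values, and the right-hand side of (9) is below the threshold for large $d$. ∎

### 4.4 Fixed durations

For fixed $T$, the weight $2-2\cos\omega T$ vanishes at nonzero frequencies. We have to exclude the possibility that $\nu_X$ concentrates near them.

For $T>0$, $T\notin\pi\mathbb Z$, let $k$ be the least positive integer with $|\cos kT|\le1/2$, and set $C_T=16(kT)^3$. Then $C_T<150$ for all $T\le2\pi/3$. For $T=\pi/2$, the duration used in [1], set instead $C_T=7$.

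**Theorem 5.** *If $-\delta I\preceq K\preceq\delta I$ with $0<\delta\le1/(2C_T)$, then*
$$\big|\mathcal R(T)-\tfrac12\big|<C_T\,\delta .$$
*In particular $\mu^{RKR}(T)<\mu^{KRK}(T)$.*

Let $\xi(T)=\|X\circ\varphi_T-X\|$, and let $a$ bound the operator norm of $\partial\theta(T)/\partial\theta(0)$ over all initial states of the exact flow. The proof rests on the following lemma. Its first step is the contraction argument for ideal HMC used in [13].

**Lemma 4.** *If $-\delta I\preceq K\preceq\delta I$, $\delta<1$ and $a<1$, then, with $c=2(1-a)$,*
$$(1-3a^2)\,m_1\le\Big(\frac{T^2}{c}+\frac{3(1+\delta)T^4}{c^3}\Big)\,\xi(T)^2 .$$

*Proof.* Put $u=U_1-\mathbb EU_1$, $u_T=u\circ\varphi_T$ and $y=u_T-u$, so that $\xi=\|\mathcal L^2y\|$. Write $\mathbb E_p$ for the expectation over $p$ alone.

The operator $\mathcal Pf=\mathbb E_p[f\circ\varphi_T]$ on functions of $\theta$ is self-adjoint, by reversibility. The chain rule and stationarity give $\|\nabla\mathcal Pf\|\le a\|\nabla f\|$. By the Brascamp–Lieb inequality, $\|\mathcal P^ju\|=O(a^j)$, so the spectral measure of $u$ for $\mathcal P$ is supported in $[-a,a]$. Hence
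$$\|y\|^2=2\langle u,(1-\mathcal P)u\rangle\ge c\|u\|^2.\tag{10}$$

Next, $\omega^2T^2\ge2-2\cos\omega T$. Jensen's inequality and (10) give
$$T^4\xi^2\ge\int(2-2\cos\omega T)^3\,d\nu_u\ge\frac{\|y\|^6}{\|u\|^4}\ge c^2\|y\|^2.\tag{11}$$

Since $\mathcal L$ is skew-adjoint and commutes with the flow,
$$\xi\|y\|\ge-\langle y,\mathcal L^2y\rangle=2m_1+2\langle u_T,X\rangle.\tag{12}$$
Let $m=\mathbb E_p[u_T]$ and $M=\mathbb E_p[(pp^\top-I)u_T]$. With $\nabla^*$ acting on each column of $M$,
$$\langle u_T,X\rangle=\mathbb E[\operatorname{tr}(MK)-m\,\nabla^*g]=\mathbb E[g\cdot(\nabla^*M-\nabla m)].$$

Bessel's inequality for Hermite polynomials states that
$$(\mathbb E_pf)^2+\tfrac12\big|\mathbb E_p[(pp^\top-I)f]\big|_F^2\le\mathbb E_pf^2.$$
Apply it to $u_T$ and to the components of $\nabla_\theta u_T$. With Frobenius norms inside the $L^2$ norms, we obtain
$$\tfrac12\|M\|^2\le\|u\|^2,\qquad\|\nabla m\|^2+\tfrac12\|DM\|^2\le\|\nabla_\theta u_T\|^2\le a^2m_1.$$
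By (3), $\|\nabla^*M\|^2\le\|DM\|^2+(1+\delta)\|M\|^2$. Therefore
$$2|\langle u_T,X\rangle|\le m_1+\|\nabla^*M-\nabla m\|^2\le m_1+3\big(\|\nabla m\|^2+\tfrac12\|\nabla^*M\|^2\big)\le(1+3a^2)m_1+3(1+\delta)\|u\|^2.$$

Inserting this in (12) gives $(1-3a^2)m_1\le\xi\|y\|+3(1+\delta)\|u\|^2$. It remains to use (10) and (11). ∎

*Proof of Theorem 5.* The Jacobian $J(t)=\partial\theta(t)/\partial\theta(0)$ satisfies
$$J(t)=(\cos t)\,I-\int_0^t\sin(t-s)\,K(\theta(s))\,J(s)\,ds.$$
Gronwall's inequality bounds its norm by $|\cos t|+e^{\delta t}-1$. For $t\le\pi/2$ the kernel is nonnegative, and comparison with the scalar equation gives the better bound $\cos(\sqrt{1-\delta}\,t)$.

In the general case, apply Lemma 4 at time $T'=kT\ge\pi/3>1$. Here $\delta T'\le1/32$, so we may take $a=0.55$ and use $1+\delta\le1.05$. The lemma gives $\sqrt{m_1}<8T'^2\xi(T')$. The triangle inequality gives $\xi(T')\le k\,\xi(T)$, so $\sqrt{m_1}<8kT'^2\xi(T)$.

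For $T=\pi/2$ and $\delta\le1/14$, we may take $a=0.06$. The lemma then gives $\sqrt{m_1}<2.1\,\xi(T)$.

In both cases
$$\|G\circ\varphi_T-G\|\le T\|\mathcal LG\|\le2T\delta\sqrt{m_1}<C_T\delta\,\xi(T)\le\tfrac12\xi(T).$$
It follows that $\|F^{KRK}\circ\varphi_T-F^{KRK}\|\ge\frac32\xi(T)>0$, and (6) completes the proof. ∎

We do not know whether the sharp constant of Theorem 2 also holds for fixed $T\le\pi/2$.

## 5 Large stepsizes

We now fix $\epsilon$, $L$ and $d$, and consider targets with $U_1=sV_s$, $s\downarrow0$. We assume that $V_s$ converges in $C^1$ on compact sets to a polynomial $V$ of degree $n\ge1$. We also assume that, uniformly in $s$, $|\nabla V_s|$ is polynomially bounded and $U\ge c|\theta|-C$ with $c>0$.

**Theorem 6.** *Suppose $0<\epsilon<2\pi/n$ and $nL\epsilon\notin2\pi\mathbb Z$. As $s\to0$, the ratio (RKR over KRK) of the rejection rates converges, and so does the square root of the ratio of the expected energy errors. Both limits are at most*
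$$\beta(n\epsilon/2)-1<1 .$$

For $n=2$, the range $\epsilon<\pi$ is the whole stability interval. The link between perturbed splitting methods and quadrature used in the proof is classical [14]. The last step follows M. Riesz's interpolation proof of Bernstein's inequality [15, Chapter X].

*Proof.* Rotations conserve $H_0$, and a kick of length $t$ changes it by $-t\,p\cdot g+\frac12t^2|g|^2$. Put $f(t)=V(\theta\cos t+p\sin t)$. Then, pointwise and with a polynomial bound independent of $s$,
$$\Delta/s\to D=f(L\epsilon)-f(0)-\mathcal Q(f').$$
Here $\mathcal Q$ is the composite midpoint rule on $[0,L\epsilon]$ for RKR, and the composite trapezoidal rule for KRK.

The stationary densities converge to the standard Gaussian density and are dominated by $Ce^{-c|\theta|-|p|^2/2}$. Under the Gaussian law $D$ is symmetric, since time reversal changes its sign. By (1) and dominated convergence,
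$$s^{-1}\,\mathbb E[1-e^{-\Delta_+}]\to\tfrac12\|D\|_{1},\qquad s^{-2}\,\mathbb E\Delta\to\tfrac12\|D\|_{2}^2,\tag{13}$$
where these $L^1$ and $L^2$ norms refer to the Gaussian law.

Write $f(t)=\sum_{|k|\le n}f_k(\theta,p)e^{ikt}$, so that $f_k\circ\varphi_t^{[H_0]}=e^{ikt}f_k$. With $x=k\epsilon/2$, the contributions of mode $k$ to $D$ are
$$D_k^{KRK}=2i(\sin x-x\cos x)\,f_k\sum_{j=0}^{L-1}e^{i(2j+1)x},\qquad D_k^{RKR}=-r_kD_k^{KRK},\qquad r_k=\beta(k\epsilon/2)-1 .$$
The coefficient $f_n$ is the top-degree part of $V$ evaluated at $(\theta-ip)/2$. The hypotheses therefore imply $D^{KRK}\not\equiv0$.

Extend $r_k$ with period $2n$, and write its discrete Fourier expansion as $r_k=\sum_{j=0}^{2n-1}w_je^{i\pi jk/n}$. The $w_j$ are real and $w_0>0$. The second differences $d_k=r_{k+1}-2r_k+r_{k-1}$ sum to zero over a period. By Lemma 1 they are nonnegative for $|k|<n$. Summation by parts gives, for $j\ne0$,
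$$8n\sin^2\Big(\frac{\pi j}{2n}\Big)(-1)^jw_j=\sum_{|k|<n}d_k\Big(1-(-1)^j\cos\frac{\pi jk}n\Big)\ge0 .$$
Hence $\sum_j|w_j|=\sum_j(-1)^jw_j=r_n$. Since
$$D^{RKR}=-\sum_jw_j\,D^{KRK}\circ\varphi^{[H_0]}_{\pi j/n}$$
and rotations preserve the Gaussian law, $\|D^{RKR}\|_q\le r_n\|D^{KRK}\|_q$ for $q=1,2$. The theorem now follows from (13) and Lemma 1. ∎

Some restriction on the degree is necessary. The limits (13) hold for every $n$. Let $d=1$ and $L\epsilon<\pi$, and let $V$ be the normalized Hermite polynomial of degree $n$. By Mehler's formula, $f$ has covariance $\cos^nt$. Thus $f'$ has variance $n$, while its covariances at lags in $(0,\pi)$ tend to zero as $n\to\infty$. Consequently $\|D\|_2^2/n$ tends to the sum of the squared quadrature weights. This sum is $L\epsilon^2$ for RKR and $(L-\frac12)\epsilon^2$ for KRK.

Fix $n$ large, and obtain $V_s$ by cutting off $V$ at a radius that grows slowly enough for $s\sup|V_s''|\to0$. We get admissible targets with arbitrarily small $\sup|K|$ for which KRK has the smaller expected energy error at the given $\epsilon$ and $L$. So the range of stepsizes to which Theorem 5 applies must depend on more than the Hessian bound.

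## Appendix A. The Bernstein–von Mises regime

Let the negative log-posterior for $N$ observations be $N\ell_N$. Assume that the $\ell_N$ are convex, have uniformly bounded third derivatives, and converge in $C^3$ on compact sets to a function $\ell$. Assume also that $\ell$ has a minimizer with positive definite Hessian and nonzero third derivative. Take $\theta^*$ to be the posterior mode and $\mathcal J$ the Hessian there.

In the variables of Section 2.1, normalized by $U(0)=0$, Taylor's theorem gives $U_1=sV_s$ with $s=N^{-1/2}$ and $|\nabla V_s|\le C|\theta|^2$. Moreover, $V_s$ converges in $C^1$ on compact sets to a nonzero cubic form. For large $N$, $U\ge1/4$ on the unit sphere, and convexity then gives $U\ge|\theta|/4$ outside it.

Theorem 6 therefore applies with $n=3$. For $L\epsilon=\pi/2$, the limiting ratio of the rejection rates is at most
$$\beta(3\pi/4)-1<0.70\quad(L=1),\qquad\qquad\beta(3\pi/8)-1<0.54\quad(L=2).$$
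These are the two values of $L$ used for preconditioned RKR and KRK in the experiments of [1].

## Appendix B. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Let $x_j\in(j\pi,(j+\frac12)\pi)$ be the positive roots of $\tan x=x$. The product formulas for the sine and for the Bessel function $J_{3/2}$ [16, §15.41] give
$$1-\cos x=\frac{x^2}2\prod_{j\ge1}\Big(1-\frac{x^2}{(2\pi j)^2}\Big)^2,\qquad\sin x-x\cos x=\frac{x^3}3\prod_{j\ge1}\Big(1-\frac{x^2}{x_j^2}\Big).$$
For $|x|<x_1$ it follows that
$$\log\frac{2\beta(x)}3=\sum_{m\ge1}\frac{x^{2m}}m\sum_{j\ge1}\Big(x_{2j-1}^{-2m}+x_{2j}^{-2m}-2(2\pi j)^{-2m}\Big).$$
Each bracket is positive, because $x_{2j-1}+x_{2j}<4\pi j$ and $t^{-2m}$ is convex and decreasing. So $\beta$ is a power series in $x^2$ with positive coefficients, convergent on $[-\pi,\pi]$. The endpoint values are immediate. ∎

*Proof of Lemma 2.* A Strang composition with outer Hamiltonian $H_a$ and inner Hamiltonian $H_b$ has the modified Hamiltonian [17, Chapters III and IX]
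$$H+\frac{\epsilon^2}{24}\big(2\{H_b,\{H_b,H_a\}\}-\{H_a,\{H_a,H_b\}\}\big)+O(\epsilon^4).$$
Here $\{H_0,\{H_0,U_1\}\}=p^\top Kp-\theta\cdot g=X+G$ and $\{U_1,\{U_1,H_0\}\}=G$. In both cases the truncated modified Hamiltonian is thus $\widetilde H=H+\epsilon^2F/24$. Taylor's theorem in $\epsilon$ and admissibility give, for $\epsilon\le1$ and some $k$,
$$|\widetilde H(\psi_\epsilon(z))-\widetilde H(z)|\le C\epsilon^4(1+|z|)^k .$$

The split vector fields are globally Lipschitz, so $|\psi_\epsilon(z)-\varphi_\epsilon(z)|\le C\epsilon^2(1+|z|)$. For a suitable constant $C_0$, the function $H+C_0$ is comparable to $1+|z|^2$. One step therefore multiplies it by at most $1+C\epsilon^2$, and the iterates satisfy $1+|z_j|\le Ce^{C\epsilon T}(1+|z_0|)$ for $j\le L$. Summing over the steps, and enlarging $k$ if necessary,
$$\Big|\epsilon^{-2}\Delta+\tfrac1{24}\big(F(z_L)-F(z_0)\big)\Big|\le C\epsilon(1+T)e^{C\epsilon T}(1+|z_0|)^k .$$

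Since $z_L\to\varphi_T(z_0)$, we get $\epsilon^{-2}\Delta\to D:=(F-F\circ\varphi_T)/24$, with the bound
$$\epsilon^{-2}|\Delta|\le C(1+T)e^{C\epsilon T}(1+|z_0|)^k.$$
The function $F$ is even in $p$. Hence $\varphi_T$ followed by a momentum flip changes the sign of $D$, and $D$ has a symmetric law. By (1) and dominated convergence,
$$\epsilon^{-4}\mathbb E\Delta\to\mathbb E[D_+^2]=\tfrac12\mathbb E[D^2]=\mu(T).$$
For small $\epsilon$, the square of the bound above is also integrable against $e^{-T/\tau}\,dT$. This proves the assertion on exponential durations. ∎
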